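# Sharp lower bounds for the λ-madogram with incomplete pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bivariate extreme value copulas with a continuously differentiable Pickands function $A$, when entries are missing completely at random. The estimators integrate the hybrid copula estimator against a positive weight along the curve $(u^{1/\lambda},u^{1/(1-\lambda)})$. The plug-in λ-madogram, without marginal correction, is one of them. We find the exact range of their asymptotic variance given $A(\lambda)$ and $A'(\lambda)$, and the best lower bound on its ratio to the variance obtained by discarding incomplete pairs. Discarding is at least as good for all such copulas, weights and missingness probabilities if and only if $16/43\le\lambda\le 27/43$. It is at least as good for all λ exactly under an explicit condition on the probabilities, which holds when the two variables are missing equally often. In contrast, if each variable is sometimes observed alone and $\lambda\vee(1-\lambda)<A(\lambda)<1$, the incomplete pairs strictly lower the nonparametric information bound.

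**Condition 1.** *Fix $\lambda\in(0,1)$. The pair $(X,Y)$ has continuous margins $F,G$ and extreme value copula $C(u,v)=(uv)^{A(\log v/\log uv)}$. The function $A$ is continuously differentiable on $(0,1)$, and $A(\lambda)>\lambda\vee(1-\lambda)$.*

The last requirement only removes a degenerate case, where the complete-case variance defined below is zero.

**Condition 2.** *We observe $T$ independent copies of $(I,J,IX,JY)$, where the indicators $(I,J)$ are independent of $(X,Y)$. Write $p_X=\mathbb P(I=1)$, $p_Y=\mathbb P(J=1)$ and $p_{XY}=\mathbb P(I=J=1)>0$.*

Put $\pi_1=p_{XY}/p_X$, $\pi_2=p_{XY}/p_Y$ and $q_j=1-\pi_j$. Thus $q_1$ is the proportion of observed $X$'s that have no partner. Every $(q_1,q_2)\in[0,1)^2$ can occur.

**Definition 1.** *Let $a=1/\lambda$ and $b=1/(1-\lambda)$. A weight is a finite, nonzero, positive measure $\mu$ on $(0,1)$. Set*

$$\theta=\int C(u^a,u^b)\,\mu(du),\qquad \hat\theta_H=\int \hat C_T(u^a,u^b)\,\mu(du).$$

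*Here $\hat C_T(u,v)=\hat H_T(\hat F_T^{\leftarrow}(u),\hat G_T^{\leftarrow}(v))$ is the hybrid copula estimator: $\hat H_T$ is the empirical distribution function of the complete pairs, while $\hat F_T$ and $\hat G_T$ use all observed entries. The complete-case estimator $\hat\theta_{cc}$ is computed in the same way after deleting the incomplete pairs.*

For Lebesgue measure, the λ-madogram $\frac12\mathbb E|F^\lambda(X)-G^{1-\lambda}(Y)|$ of [NGCD09] equals a known constant minus $\theta$. Point masses give the values of $C$. With $U=F(X)$ and $V=G(Y)$, let

$$Z_0=\int 1_{\{U\le u^a,V\le u^b\}}\,\mu(du),\quad Z_1=\int\dot C_1(u^a,u^b)1_{\{U\le u^a\}}\,\mu(du),\quad Z_2=\int\dot C_2(u^a,u^b)1_{\{V\le u^b\}}\,\mu(du),$$

and $N=Z_0-Z_1-Z_2$. Integrating the limit of the hybrid copula process against $\mu$ gives the following.

**Proposition 1** (Theorem 2.3 and Example 3.5 of [Seg14]). *Under Conditions 1 and 2, $\sqrt T(\hat\theta_H-\theta)$ and $\sqrt T(\hat\theta_{cc}-\theta)$ have centred normal limits. Their variances are $\sigma_H^2=W(\pi_1,\pi_2)/p_{XY}$ and $\sigma_{cc}^2=W(1,1)/p_{XY}=\operatorname{Var}N/p_{XY}$, where*

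$$W(\pi_1,\pi_2)=\operatorname{Var}Z_0+\sum_{j=1}^2\pi_j\{\operatorname{Var}Z_j-2\operatorname{cov}(Z_0,Z_j)\}+2\pi_1\pi_2\operatorname{cov}(Z_1,Z_2).\tag{1}$$

We use (1) to define $W$ on all of $[0,1]^2$.

The note [Note] bounds $W(1,1)$ for the madogram in terms of $A(\lambda)$ and $A'(\lambda)$, by inserting $uv\le C\le u\wedge v$ into each covariance. It also evaluates $W(\pi_1,\pi_2)$ at independence. Later, [BDLT22] gave variance formulas in every dimension, involving integrals of the whole function $A$. The closest comparison result is that of Genest and Segers [GS09, GS10]: $W(1,1)\le W(0,0)$ for left-tail decreasing copulas, so ranks beat known margins. Segers [Seg14, Example 3.4] accordingly warns that marginal information need not help. We determine what happens on the whole square of values $(\pi_1,\pi_2)$.

We first fix notation. Put

$$\kappa=A(\lambda)-\lambda A'(\lambda),\qquad \zeta=A(\lambda)+(1-\lambda)A'(\lambda),$$

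$$\alpha=\kappa a,\quad \gamma=(1-\kappa)a,\quad \delta=\zeta b,\quad \beta=(1-\zeta)b,\quad c=\alpha+\delta,\quad \rho=\beta+\gamma .$$

(The definition of $\zeta$ in [Note] has $\lambda$ in place of $1-\lambda$, which is a slip.) Then $c=(a+b)A(\lambda)$, $C(u^a,u^b)=u^c$, $\dot C_1(u^a,u^b)=\kappa u^{c-a}$ and $\dot C_2(u^a,u^b)=\zeta u^{c-b}$.

Call $(\kappa,\zeta)\in(0,1]^2$ *admissible* if $c>a\vee b$, that is, if $\alpha>\beta$ and $\delta>\gamma$. Condition 1 always produces an admissible pair. Let $\mathcal A(\kappa,\zeta)$ be the class of functions $A$ in Condition 1 that produce a given pair.

Let $\xi=-\lambda\log U$ and $\eta=-(1-\lambda)\log V$, and write

$$\mathbb P(\xi>s,\eta>t)=e^{-as-bt+R(s,t)}.$$

The function $R$ is concave, homogeneous of degree one and nondecreasing, with $0\le R\le as\wedge bt$. Its tangent plane at $(1,1)$ is $\gamma s+\beta t$. Hence, for $s\le t$,

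$$\begin{aligned}\rho s&\le R(s,t)\le\gamma s+\min(\alpha s,\beta t),\\ \rho s&\le R(t,s)\le\beta s+\min(\delta s,\gamma t).\end{aligned}\tag{2}$$

Let $\tilde\mu$ be the image of $\mu$ under $s=-\log u$, and let $m(ds)=e^{-cs}\tilde\mu(ds)$. For a function $f(s,t)$ defined on $s\le t$, write

$$\langle f\rangle=\iint f(s\wedge t,s\vee t)\,m(ds)\,m(dt).$$

Finally, set

$$\varphi(x)=\langle e^{xs}-1\rangle,\qquad D_1=e^{R(s,t)}-e^{\rho s},\qquad D_2=e^{R(t,s)}-e^{\rho s}.$$

Since $\int e^{cs}m(ds)<\infty$, the function $\varphi$ is finite on $[0,c]$.

**Lemma 1.** *We have*

$$W(\pi_1,\pi_2)=\mathcal U-\pi_2\zeta\big\langle(e^{(c-a)s}-\pi_1\kappa)D_1\big\rangle-\pi_1\kappa\big\langle(e^{(c-b)s}-\pi_2\zeta)D_2\big\rangle,\tag{3}$$

*where*

$$\mathcal U=\varphi(c)-\pi_1\kappa(2-\kappa)\varphi(a)-\pi_2\zeta(2-\zeta)\varphi(b)+2\pi_1\pi_2\kappa\zeta\varphi(\rho).$$

*Proof.* The variables $M_s^0=e^{cs}1_{\{\xi\wedge\eta>s\}}$, $M_s^1=e^{as}1_{\{\xi>s\}}$ and $M_s^2=e^{bs}1_{\{\eta>s\}}$ have mean one. Moreover $Z_0=\int M^0dm$, $Z_1=\kappa\int M^1dm$ and $Z_2=\zeta\int M^2dm$. For $s\le t$,

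$$\mathbb E M^0_sM^0_t=e^{cs},\qquad \mathbb E M^1_sM^1_t=\mathbb E M^1_sM^0_t=e^{as},$$

$$\mathbb E M^0_sM^1_t=e^{(c-b)s+R(t,s)}=e^{as}+e^{(c-b)s}D_2,\qquad \mathbb E M^1_sM^2_t=e^{\rho s}+D_1.$$

The symmetric identities also hold. Therefore $\operatorname{Var}Z_0=\varphi(c)$, $\operatorname{Var}Z_1=\kappa^2\varphi(a)$, and

$$2\operatorname{cov}(Z_0,Z_1)=\kappa\{2\varphi(a)+\langle e^{(c-b)s}D_2\rangle\},\qquad 2\operatorname{cov}(Z_1,Z_2)=\kappa\zeta\{2\varphi(\rho)+\langle D_1+D_2\rangle\}.$$

The terms with $Z_2$ follow by symmetry. Substitute in (1). □

The next lemma shows that smoothness does not improve (2).

**Lemma 2.** *Let $(\kappa,\zeta)$ be admissible. In each line of (2), choose either the lower or the upper bound. The resulting function is a pointwise limit of functions $R$ arising from $\mathcal A(\kappa,\zeta)$, and (3) converges along this limit.*

*Proof.* Take $\alpha'\in(\beta,\alpha]$ and $\delta'\in(\gamma,\delta]$. Let $B$ have mean one and a continuous density supported in $[1-\epsilon,1+\epsilon]$, where $\epsilon<1$, $\beta(1+\epsilon)<\alpha'$ and $\gamma(1+\epsilon)<\delta'$. Set

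$$R(s,t)=\mathbb E\min(\alpha's,\beta Bt)+\mathbb E\min(\gamma Bs,\delta't).$$

This function is concave, homogeneous, continuously differentiable in the open quadrant, and between $0$ and $as\wedge bt$. It therefore defines an extreme value copula. It equals $\gamma s+\beta t$ near $(1,1)$, so its Pickands function lies in $\mathcal A(\kappa,\zeta)$.

Let $\epsilon\downarrow0$, with either $\alpha'=\alpha$ or $\alpha'\downarrow\beta$, and with either $\delta'=\delta$ or $\delta'\downarrow\gamma$. This gives the four limits. The integrands in (3) are bounded by $e^{cs}$, so dominated convergence applies. □

For $x\ge y\ge0$ and $w\ge0$ with $x+w\le c$, define

$$\chi(x,y;w)=\big\langle e^{ws}(e^{\min(xs,yt)}-e^{ys})\big\rangle.$$

We can now give the optimal form of Theorem 2 of [Note], with missing data allowed.

**Theorem 1.** *Fix $\lambda$, a weight, the missingness probabilities and an admissible pair $(\kappa,\zeta)$. As $A$ ranges over $\mathcal A(\kappa,\zeta)$, the values of $p_{XY}\sigma_H^2$ form an interval with endpoints $\mathcal L$ and $\mathcal U$, where*

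$$\mathcal L=\mathcal U-\pi_2\zeta\{\chi(\alpha,\beta;\delta)-\pi_1\kappa\chi(\alpha,\beta;\gamma)\}-\pi_1\kappa\{\chi(\delta,\gamma;\alpha)-\pi_2\zeta\chi(\delta,\gamma;\beta)\}.$$

*For the madogram, with $k=1+c$,*

$$\varphi(x)=\frac{x}{k^2(2k-x)},\qquad \chi(x,y;w)=\frac{2y(x-y)}{k(2k-w-y)\{y(k-w)+x(k-y)\}}.$$

*Proof.* The factors multiplying $D_1$ and $D_2$ inside the brackets of (3) are nonnegative. So $W$ is nonincreasing in $R$. The lower bounds in (2) give $\mathcal U$. The upper bounds give $\mathcal L$, because $c-a+\gamma=\delta$ and $c-b+\beta=\alpha$.

Lemma 2 shows that both values are approached. The class $\mathcal A(\kappa,\zeta)$ is convex and $W$ is continuous along its segments, so the values form an interval.

For the madogram, $m(ds)=e^{-ks}ds$, and $\varphi$ follows by direct integration. For $y>0$, integration by parts gives

$$\int_s^\infty(e^{\min(xs,yt)}-e^{ys})e^{-kt}dt=\frac{y}{k(k-y)}\{e^{-(k-y)s}-e^{-(k-y)xs/y}\}.$$

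Multiply by $2e^{(w-k)s}$ and integrate to obtain $\chi$. For $y=0$, $\chi$ vanishes. □

At independence $\mathcal L=\mathcal U$, and we recover the formulas of Propositions 3 and 7 of [Note].

**Remark 1.** One may correct $\hat\theta_H$ by subtracting

$$\int\big[e_1\{\hat C_T(u^a,1)-u^a\}+e_2\{\hat C_T(1,u^b)-u^b\}\big]\mu(du),\qquad e_1,e_2\in[0,1].$$

The rank average (16) of [Note] corresponds to $e_1=e_2=1/2$, up to $O_{\mathbb P}(1/T)$. With unpaired data the correction changes the limit. Theorem 4 of [Note] overlooks this, and Theorem 1 of [BDLT22] accounts for it.

Up to terms determined by $(\kappa,\zeta)$, the corrected version of $W$ is the variance of

$$\int\big[1_{\{\xi\wedge\eta>s\}}-\vartheta_1(s)1_{\{\xi>s\}}-\vartheta_2(s)1_{\{\eta>s\}}\big]\tilde\mu(ds),\qquad \vartheta_j(s)=\pi_j\dot C_j(e^{-as},e^{-bs})+q_je_j\in[0,1].$$

For $s<t$, the probability $\mathbb P(\xi>s,\eta>t)$ enters with coefficient $-2\vartheta_2(t)\{1-\vartheta_1(s)\}\le0$, and symmetrically for $s>t$. Hence the same two limiting copulas give the endpoints of the range for every such correction.

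We now compare $\sigma_H^2$ with $\sigma_{cc}^2$. Their difference is not monotone in $R$, and its integrand can be negative, so we need an inequality for the double integrals. The one below is akin to the maximal correlation bound for Marshall–Olkin laws in [BS24]. Its proof uses the classical Poisson chaos expansion.

**Lemma 3.** *For every weight, $\chi(x,y;w)\le2\{\varphi(w+\sqrt{xy})-\varphi(w+y)\}$.*

*Proof.* For $i+j\ge1$, the quantity $\min(xs,yt)^i(s\wedge t)^j$ is the volume of the intersection of the boxes $[0,xs]^i\times[0,s]^j$ and $[0,yt]^i\times[0,t]^j$. Its integral against $m\otimes m$ is therefore an inner product in $L^2(\mathbb R^{i+j})$. The two functions involved have squared norms $x^i\langle s^{i+j}\rangle$ and $y^i\langle s^{i+j}\rangle$. By Cauchy–Schwarz, the integral is at most $(xy)^{i/2}\langle s^{i+j}\rangle$.

Multiplying by $w^j/(i!\,j!)$ and summing gives

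$$\iint\big(e^{\min(xs,yt)+w(s\wedge t)}-1\big)m(ds)m(dt)\le\varphi(w+\sqrt{xy}).$$

Since $x\ge y$, symmetrising in $(s,t)$ shows that the left side equals $\frac12\chi(x,y;w)+\varphi(w+y)$. □

The function $\psi(x)=\varphi(x)/x$ is a power series with positive coefficients. It is thus positive, increasing and convex on $[0,c]$. Consequently, if $0\le x_0\le x_1\le(x_0+x_2)/2$, $x_2\le c$ and $K\ge K'\ge0$, then

$$K\psi(x_2)-2K'\psi(x_1)\ge(K-2K')\psi(x_0).\tag{4}$$

Put $\omega=1-\pi_1\pi_2$, $\tau_1=\omega\kappa-q_2$ and $\tau_2=\omega\zeta-q_1$. Since $\omega\le q_1+q_2$,

$$\tau_1\le\kappa q_1-(1-\kappa)q_2,\qquad \tau_2\le\zeta q_2-(1-\zeta)q_1.\tag{5}$$

**Proposition 2.** *For admissible $(\kappa,\zeta)$ and $(\pi_1,\pi_2)\in[0,1]^2$,*

$$\inf\frac{W(\pi_1,\pi_2)-W(1,1)}{\psi(\rho)}=\Psi,$$

*where the infimum runs over all $A\in\mathcal A(\kappa,\zeta)$ and all weights, and*

$$\Psi=q_1\kappa\alpha+q_2\zeta\delta-2\zeta\max(\tau_1\beta,\tau_1\sqrt{\alpha\beta})-2\kappa\max(\tau_2\gamma,\tau_2\sqrt{\gamma\delta}).$$

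*Proof.* By (3), the difference $\Delta=W(\pi_1,\pi_2)-W(1,1)$ equals

$$\begin{aligned}&q_1\kappa(2-\kappa)\varphi(a)+q_2\zeta(2-\zeta)\varphi(b)-2\omega\kappa\zeta\varphi(\rho)\\&\quad-\zeta\big\langle(\omega\kappa-q_2e^{(c-a)s})D_1\big\rangle-\kappa\big\langle(\omega\zeta-q_1e^{(c-b)s})D_2\big\rangle.\end{aligned}\tag{6}$$

The second line is at least $-\zeta\tau_1^+\langle D_1\rangle-\kappa\tau_2^+\langle D_2\rangle$. Set $\rho_1=\gamma+\sqrt{\alpha\beta}$ and $\rho_2=\beta+\sqrt{\gamma\delta}$. By (2) and Lemma 3,

$$\langle D_j\rangle\le2\{\varphi(\rho_j)-\varphi(\rho)\},\qquad j=1,2.$$

We have $\rho\le\rho_1\le(\rho+a)/2$, and (5) gives $\zeta\tau_1^+\rho_1\le q_1\kappa(2-\kappa)a$. Hence (4) yields

$$q_1\kappa(2-\kappa)\varphi(a)-2\zeta\tau_1^+\varphi(\rho_1)\ge\{q_1\kappa(2-\kappa)a-2\zeta\tau_1^+\rho_1\}\psi(\rho).$$

Combining this with the symmetric inequality, we obtain

$$\frac{\Delta}{\psi(\rho)}\ge q_1\kappa(2-\kappa)a+q_2\zeta(2-\zeta)b-2\omega\kappa\zeta\rho-2\zeta\tau_1^+(\rho_1-\rho)-2\kappa\tau_2^+(\rho_2-\rho).$$

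The first three terms sum to $q_1\kappa\alpha+q_2\zeta\delta-2\zeta\tau_1\beta-2\kappa\tau_2\gamma$. So the right side is $\Psi$.

For sharpness we use the test functions familiar from Hardy's inequality. Let $m_L$ be the probability measure on $[1,L]$ with tail $\bar m_L(s)=(s\vee1)^{-1/2}1_{\{s<L\}}$. For fixed $x,y>0$,

$$\iint\min(xs,yt)\,m_L(ds)m_L(dt)=\int_0^\infty\bar m_L(z/x)\bar m_L(z/y)\,dz=\sqrt{xy}\log L+O(1).$$

Let $m$ be the image of $m_L$ under $s\mapsto\epsilon s$. It comes from a weight, because its support is compact in $(0,\infty)$. As $\epsilon\downarrow0$ the exponentials can be replaced by their linear terms. Letting then $L\to\infty$, we get

$$\frac{\varphi(x)}{\psi(\rho)}\to x,\qquad \frac{\chi(x,y;w)}{\psi(\rho)}\to2(\sqrt{xy}-y).\tag{7}$$

In line $j$ of (2), choose the upper bound if $\tau_j>0$ and the lower bound otherwise. Then (6) and (7) give $\Delta/\psi(\rho)\to\Psi$. For each fixed weight, Lemma 2 approximates this choice within $\mathcal A(\kappa,\zeta)$. □

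For a given value and slope of $A$, the sign of $\Psi$ thus decides whether the hybrid estimator can ever beat deletion. The main theorem removes the dependence on the value and slope.

**Theorem 2.** *Assume Conditions 1 and 2.*

*(i) Fix $\lambda$ and put $r=\max(a/b,b/a)$. The largest constant $\Gamma(\lambda)$ such that $\sigma_H^2\ge\Gamma(\lambda)\sigma_{cc}^2$ for all copulas, weights and missingness probabilities is*

$$\Gamma(\lambda)=1\wedge\inf_{0<z<1}\Big\{\Big(\frac1z-1\Big)^2+\frac1{r-z^2}\Big\}.$$

*In particular, $\Gamma(\lambda)=1$ if and only if $16/43\le\lambda\le27/43$.*

*(ii) Fix the missingness probabilities. Then $\sigma_H^2\ge\sigma_{cc}^2$ for all $\lambda$, all copulas and all weights if and only if*

$$q_1(1-2q_2)^2\le4q_2\qquad\text{and}\qquad q_2(1-2q_1)^2\le4q_1.\tag{8}$$

*If both inequalities are strict, for example if $p_X=p_Y>p_{XY}$, then $\sigma_H^2>\sigma_{cc}^2$.*

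*Proof.* Throughout, $z=\sqrt{\beta/\alpha}\in[0,1)$.

*Sufficiency in (ii).* We show that (8) implies $\Psi\ge0$ for $(q_1,q_2)\in[0,1]^2$, with strict inequality when (8) is strict. There are three cases, up to symmetry.

If $\tau_1\le0$ and $\tau_2\le0$, then $\Psi\ge q_1\kappa\alpha+q_2\zeta\delta$, which suffices.

If $\tau_1>0$ and $\tau_2>0$, then (5) shows that $q_1,q_2>0$ and that we may define $x,y\in[0,1)$ by

$$x^2=\frac{(1-\kappa)q_2}{\kappa q_1},\qquad y^2=\frac{(1-\zeta)q_1}{\zeta q_2}.$$

Then $\tau_1\le\kappa q_1(1-x^2)$ and $\sqrt{\alpha\beta}\le y\sqrt{abq_2/q_1}$, and symmetrically. Also $q_1\kappa\alpha+q_2\zeta\delta\ge2\kappa\zeta\sqrt{q_1q_2ab}$. Therefore

$$\Psi\ge2\kappa\zeta\sqrt{q_1q_2ab}\,\{1-(x+y)(1-xy)\}>0,$$

because $x+y<1+xy$.

If $\tau_1>0\ge\tau_2$, put $x=\zeta z$. From $(1-\zeta)\zeta\delta=x^2\alpha$ and $1-\zeta\le1-x$ we get $\zeta\delta\ge\alpha x^2/(1-x)$. Hence

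$$\frac\Psi\alpha\ge q_1\kappa+\frac{q_2x^2}{1-x}-2x(\omega\kappa-q_2).$$

For fixed $x$, the right side is affine in $\kappa$ and nonnegative at $\kappa=0$. At $\kappa=1$ it equals $Q(t)/(1+t)$, where $t=x/(1-x)$ and

$$Q(t)=q_2t^2-q_1(1-2q_2)t+q_1.$$

Thus $\Psi\ge\kappa\alpha Q(t)/(1+t)$. The first inequality in (8) makes $Q$ nonnegative, and its strict form makes $Q$ positive when $q_1>0$. The case $\tau_2>0\ge\tau_1$ uses the second inequality in (8).

*Necessity in (ii).* Suppose, by symmetry, that the first inequality in (8) fails. Then $q_2<1/4$, and $Q(t)<0$ for some $t>0$. Choose $\lambda$ with $b/a=1+t$, take $\kappa=1$, and let $\zeta\downarrow t/(1+t)$. These pairs are admissible, and $\gamma=0$, $\tau_1\geq0$ and $z\uparrow1$. So $\Psi\to aQ(t)/(1+t)<0$, and Proposition 2 provides a copula and a weight with $\sigma_H^2<\sigma_{cc}^2$.

*The inequality in (i).* The function $W$ is affine in each argument, so it suffices to check the four corners. The corner $(1,1)$ is trivial. The corner $(0,0)$ satisfies (8). By symmetry only $(\pi_1,\pi_2)=(0,1)$ remains.

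Put $y=1-\zeta$ and $d=1-z$. At this corner $\tau_1=\kappa$ and $\tau_2=-y$, so

$$\frac\Psi\alpha=\kappa(1-2\zeta z)+2y(1-\kappa)=2y-\kappa(1-2\zeta d).\tag{9}$$

By (3), (2) and Lemma 3,

$$W(0,1)\ge\varphi(c)+\zeta^2\varphi(b)-2\zeta\varphi(\delta+\sqrt{\alpha\beta}).$$

Since $b\le\delta+\sqrt{\alpha\beta}\le(b+c)/2$, inequality (4) gives

$$W(0,1)\ge\psi(b)\{c+\zeta^2b-2\zeta(\delta+\sqrt{\alpha\beta})\}=\psi(b)\,\alpha(y+\zeta d^2)\ge\psi(\rho)\,\alpha(y+\zeta d^2).\tag{10}$$

If $\Psi\ge0$, then $W(0,1)\ge W(1,1)$ and we are done. Suppose $\Psi<0$. By (9), $\zeta z>1/2$. In particular $y>0$ and $\kappa=(b/a)y/z^2$. Since $\zeta>1/2$, we have $1-2\zeta d\le z$, so (9) forces $b/a>2z>1$. Hence $b/a=r$.

Proposition 2, (9) and (10) now give

$$\frac{W(1,1)}{W(0,1)}\le1+\frac{r\{1-2(1-y)d\}/z^2-2}{1+d^2(1-y)/y}.$$

For fixed $z$, the numerator is positive and increases with $y$, while the denominator decreases. The constraint $\kappa\le1$ means $y\le z^2/r$. At $y=z^2/r$ the right side equals $\zeta z^2/(y+\zeta d^2)$, whose reciprocal is $(1/z-1)^2+1/(r-z^2)$. This proves the inequality.

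*Sharpness in (i).* The case without unpaired data shows that the best constant is at most $1$. By symmetry assume $b/a=r$. Given $z\in(0,1)$, take the admissible pair $\kappa=1$, $\zeta=1-z^2/r$, and the upper bounds in (2). Along the weights used in (7), formula (3) gives

$$\frac{W(0,1)}{\psi(\rho)}\to a\{1-\zeta+\zeta(1-z)^2\},\qquad \frac{W(1,1)}{\psi(\rho)}\to a\zeta z^2.$$

The ratio of these limits is $(1/z-1)^2+1/(r-z^2)$. Apply Lemma 2, take $\pi_2=1$ and let $\pi_1\downarrow0$.

Finally, the expression in braces is at least $1$ when $z\le1/2$. For $z>1/2$ it is at least $1$ exactly when $r\le2z^3/(2z-1)$. The minimum of this last function is $27/16$, attained at $z=3/4$. The condition $r\le27/16$ is the same as $16/43\le\lambda\le27/43$. □

Condition (8) holds if $1/4\le q_1/q_2\le4$. It also holds if both $q_j$ are at least $1-\sqrt3/2\approx0.134$. Taking point masses, (8) ensures that the complete-case empirical copula has no larger asymptotic variance than $\hat C_T$ at every point of the open square.

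**Remark 2.** Three examples mark the limits of Theorem 2.

(a) *A single weight.* The thresholds are sharp over the class of all weights. We do not determine them for Lebesgue measure alone. However, every fixed weight has a counterexample to $\sigma_H^2\ge\sigma_{cc}^2$ when $\lambda\notin[1/3,2/3]$. Indeed, with $b/a=r>2$, $\kappa=1$ and $\zeta\downarrow1-1/r$, formula (6) gives $W(0,1)-W(1,1)\to(2/r-1)\varphi(a)<0$.

(b) *The hypothesis of [GS10] is not enough.* Let $C(u,v)=uv+f(u)f(v)$, where $f$ is concave and $C^1$, $|f'|\le1$, $f(1)=0$, and $f(u)=u$ on $[0,u_0]$ for some $u_0<1/2$. This copula is left-tail decreasing. For the estimator of $C(u,u)$ with $u\le u_0$, formula (1) gives

$$W(\pi,\pi)-W(1,1)=8(1-\pi)u^3\{1-(2+\pi)u\}.$$

For every $\pi\in(0,1)$ this is negative for suitable $u$ and $u_0$.

(c) *Theorem 2 does not extend to the corrections of Remark 1.* Take the madogram with $\lambda=e_1=e_2=1/2$, $\kappa=1$, $\zeta=\epsilon$ and $R=\rho(s\wedge t)$. The variable $\Xi=e^{-\eta}-e^{-\xi}$ is symmetric, with $\mathbb E\Xi^2\asymp\epsilon$ and $\mathbb E|\Xi|=O(\epsilon)$. Since $N=-\Xi^++O(\epsilon)$, we have $W(1,1)\sim\mathbb E\Xi^2/2$. As $\pi_1,\pi_2\downarrow0$, the corrected version of $W$ tends to $\operatorname{Var}(|\Xi|/2)\sim\mathbb E\Xi^2/4$. By Lemma 2, the variance ratio can thus approach $1/2$.

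It remains to see how much any estimator can extract from the incomplete pairs. Let $\mathcal P$ be the nonparametric model of all laws with continuous margins whose copula has $\dot C_j$ continuous wherever its $j$th argument lies in $(0,1)$. Suppose that $p_1=p_X-p_{XY}$ and $p_2=p_Y-p_{XY}$ are positive, and define

$$\sigma_*^2=\inf_{f,g\in L^2[0,1]}\Big\{\frac{\operatorname{Var}(N-f(U)-g(V))}{p_{XY}}+\frac{\operatorname{Var}f(U)}{p_1}+\frac{\operatorname{Var}g(V)}{p_2}\Big\}.\tag{11}$$

This form of the information bound is due to [BRW91] for known margins and to [Ber24] for linear functionals with incomplete data. We check that it applies to $\theta$, also when $C$ has a singular part.

**Proposition 3.** *Assume Conditions 1 and 2 with $p_1,p_2>0$, and let $\epsilon>0$. There is a path $(P_t)$ in $\mathcal P$ through the law of $(X,Y)$ such that every sequence of estimators satisfies*

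$$\lim_{K\to\infty}\liminf_{T\to\infty}\sup_{|t|\le K/\sqrt T}T\,\mathbb E_t\{\hat\theta_T-\theta(P_t)\}^2\ge\sigma_*^2-\epsilon.$$

*Conversely, some estimator is asymptotically centred normal throughout $\mathcal P$ and has asymptotic variance at most $\sigma_*^2+\epsilon$ at the given law.*

*Proof.* On centred functions in $L^2(C)$, let $\Pi_1,\Pi_2$ be the conditional expectations given $U$ and $V$. Put $\mathcal B=p_{XY}\mathrm{Id}+p_1\Pi_1+p_2\Pi_2$ and $\mathcal I(h)=\mathbb E[h\,\mathcal Bh]$. By Cauchy–Schwarz, $\operatorname{cov}(N,h)^2/\mathcal I(h)$ is at most the expression in braces in (11). Equality holds for $h=\mathcal B^{-1}(N-\mathbb EN)$, $f=p_1\Pi_1h$ and $g=p_2\Pi_2h$. Hence

$$\sigma_*^2=\sup_h\frac{\operatorname{cov}(N,h)^2}{\mathcal I(h)}.\tag{12}$$

By density, centred polynomials $h$ suffice. For such an $h$, let $dP_t=\{1+th(U,V)\}dP$. Under $P_t$, the distribution function of $(U,V)$ has first partial derivative

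$$\{1+th(u,v)\}\dot C_1(u,v)-t\int_0^v\partial_2h(u,y)\dot C_1(u,y)\,dy.$$

This is continuous, and positive at $v=1$ for small $t$. The same holds for the second variable, so $P_t\in\mathcal P$.

The observed data have Fisher information $\mathcal I(h)$ at $t=0$. Hadamard differentiability of the copula map [Seg14, Corollary 2.6] gives $\theta(P_t)=\theta+t\operatorname{cov}(N,h)+o(t)$. The local asymptotic minimax theorem [vdV98, Theorem 8.11] bounds the displayed risk below by $\operatorname{cov}(N,h)^2/\mathcal I(h)$.

For the converse, choose $f,g\in C^1[0,1]$ nearly optimal in (11). Subtract from $\hat\theta_{cc}$ the difference between the averages of $f(\hat F_T(X_t))$ over the complete pairs and over the unpaired $X$'s. Do the same with $g$ and $Y$. Replacing $\hat F_T$ by $F$ changes both averages by the same term $\int f'(F)(\hat F_T-F)\,dF$, up to $o_{\mathbb P}(T^{-1/2})$. The asymptotic variance is therefore the expression in braces in (11). □

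**Theorem 3.** *Assume Conditions 1 and 2 with $p_1,p_2>0$. For every weight,*

$$\frac{p_{XY}}{p_X+p_Y-p_{XY}}\,\sigma_{cc}^2\le\sigma_*^2\le\sigma_{cc}^2.$$

*The right inequality is an equality if and only if $C(u,v)=uv$. The constant on the left cannot be increased, even for the madogram at $\lambda=1/2$.*

*Proof.* Put $p=p_X+p_Y-p_{XY}$. For the left inequality take $h=N-\mathbb EN$ in (12), and use $\mathcal I(h)\le p\operatorname{Var}h$. For the right one take $f=g=0$ in (11).

The choice $f=g=0$ is optimal exactly when $N$ is uncorrelated with all square-integrable functions of $U$ and of $V$. This holds at independence, where $\mathbb E[Z_0\mid U]=Z_1$ and $\mathbb E[Z_0\mid V]=Z_2$.

Suppose it holds for another copula. Then $A(\lambda)<1$ by convexity, so $\rho>0$. Let $b_\infty=\lim_{s\to\infty}R(s,1)\in[\rho,b]$. For $s\ge t$, the moments in Lemma 1 give

$$\operatorname{cov}(M^0_s-\kappa M^1_s-\zeta M^2_s,\;M^2_t)=(1-\zeta)(e^{bt}-1)-\kappa(e^{R(s,t)}-1).$$

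As $t\downarrow0$, this covariance is $O(t)$ uniformly over all $s>0$. Integrate in $s$, divide by $t$ and let $t\downarrow0$. The identity $\operatorname{cov}(N,M^2_t)=0$ becomes $\beta=\kappa b_\infty$.

Next let $s\to\infty$ in $\operatorname{cov}(N,M^1_s)=0$. The integrand is dominated by $3e^{ct}$, so

$$0=\int\big\{e^{(c-b+b_\infty)t}-1-\kappa(e^{at}-1)-\zeta(e^{b_\infty t}-1)\big\}m(dt).$$

Here $c-b+b_\infty=\alpha-\beta+b_\infty=\kappa a+(1-\kappa)b_\infty$. By convexity of the exponential, the integrand is at most $(1-\kappa-\zeta)(e^{b_\infty t}-1)$. This is negative, because $\kappa+\zeta\ge c/(a\vee b)>1$. We have a contradiction.

For the last claim, take the madogram with $\lambda=1/2$ and $\kappa=\zeta=(1+\epsilon)/2$. The upper bounds in (2) correspond to

$$\xi=\min\Big(\frac{E_1}{1+\epsilon},\frac{E_2}{1-\epsilon}\Big),\qquad \eta=\min\Big(\frac{E_1}{1-\epsilon},\frac{E_2}{1+\epsilon}\Big),$$

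with $E_1,E_2$ independent standard exponential variables. Here

$$N=-\tfrac12|e^{-\xi}-e^{-\eta}|+\tfrac12\Big(\int_0^\xi+\int_0^\eta\Big)\{1-(1+\epsilon)e^{-2\epsilon s}\}e^{-s}ds.$$

Let $\xi_0=E_1\wedge E_2$. As $\epsilon\downarrow0$, almost surely $\xi,\eta\to\xi_0$ and $|\xi-\eta|/\epsilon\to2\xi_0$. Consequently $N/\epsilon$ converges boundedly to $n(\xi_0)$, where $n(s)=1-(1+3s)e^{-s}$.

Choose $f(U)=\epsilon p_1n(\xi)/p$ and $g(V)=\epsilon p_2n(\eta)/p$. The expression in braces in (11) is then asymptotic to $\epsilon^2\operatorname{Var}n(\xi_0)/p$, whereas $\sigma_{cc}^2\sim\epsilon^2\operatorname{Var}n(\xi_0)/p_{XY}$.

For fixed $\epsilon$, the variables $N$, $f(U)$ and $g(V)$ are fixed bounded continuous functions of $(\xi,\eta)$. Both quantities are therefore limits along the smooth copulas of Lemma 2. □

When $p_X=p_Y>p_{XY}$, Theorems 2 and 3 give

$$\sigma_*^2<\sigma_{cc}^2<\sigma_H^2$$

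for every weight and every copula in Condition 1 other than independence. The incomplete pairs are informative, and can be worth almost as much as complete ones, yet the hybrid estimator loses by using them.

At independence, the variance in Proposition 7 of [Note] can be lowered to its complete-data value divided by $p_{XY}$, and no further in $\mathcal P$. The bound $\sigma_*^2$ concerns $\mathcal P$ only. We make no claim about estimators that are valid solely under max-stability.

## References

[BDLT22] A. Boulin, E. Di Bernardino, T. Laloë and G. Toulemonde. Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework. *J. Multivariate Anal.*, 192, 2022. arXiv:2112.13575.

[Ber24] T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions, 2024. arXiv:2409.05729.

[BRW91] P. J. Bickel, Y. Ritov and J. A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.*, 19:1316–1346, 1991.

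[BS24] A. Bücher and T. Staud. On the maximal correlation coefficient for the bivariate Marshall Olkin distribution, 2024. arXiv:2409.08661.

[GS09] C. Genest and J. Segers. Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.*, 37:2990–3022, 2009.

[GS10] C. Genest and J. Segers. On the covariance of the asymptotic empirical copula process. *J. Multivariate Anal.*, 101:1837–1845, 2010.

[NGCD09] P. Naveau, A. Guillou, D. Cooley and J. Diebolt. Modelling pairwise dependence of maxima in space. *Biometrika*, 96:1–17, 2009.

[Note] Untitled working note on the asymptotic variance of the λ-FMadogram, with and without missing data (the source paper).

[Seg14] J. Segers. Hybrid copula estimators, 2014. arXiv:1405.2105.

[vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
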